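# How Slow Is Slow Enough? A Polynomial–Exponential Dichotomy For Task Representation Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-based offline meta reinforcement learning alternates between updating a context encoder and running offline RL on its output. Zhang et al. (2025) propose to rein in the resulting task representation shift by making encoder updates small or infrequent. We ask when this keeps the critic stable, and answer the question for over-parameterized bilinear critics. As the shift per update vanishes, errors are still amplified at a definite exponential rate per unit of accumulated shift. The rate is the same for every convergent learning rate, update ratio and target-network window. It is zero exactly when the task datasets satisfy a trace positivity condition, which does not involve the encoder and can be tested in polynomial time. If the condition holds, amplification under full refitting is polynomial, and we determine its exact degree. If it fails, as it does generically for three or more tasks, an arbitrarily slow encoder in an arbitrarily small ball can make the critic diverge, although training converges for every frozen encoder in that ball. Divergence also occurs at constant mutual information and under random shifts. Finally, we find the sharp amount of weight decay that prevents it.

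## 1 Introduction

Offline meta RL learns from fixed datasets of several tasks. Its context-based form (COMRL) trains an encoder to maximize the mutual information $I(Z;M)$ between a representation and the task. An offline actor-critic method is trained at the same time, with the representation as an input.

Zhang et al. (2025) observed that the change of this input between rounds, the *task representation shift*, enters the condition for monotonic improvement. They bound the shift per update by a threshold $\beta$ and allow $N_{\rm k}$ RL updates per encoder update. Their guarantee takes the progress of the RL algorithm as given. That algorithm, however, bootstraps from weights fitted to earlier encoders. We therefore ask:

> *If the critic converges for every frozen encoder, on which datasets does a sufficiently slow encoder keep it stable?*

One might expect slow motion always to suffice. But an over-parameterized critic has many solutions of its Bellman equations, and a moving encoder carries it from one to another. After a closed loop the encoder is back at its starting point, while the critic need not be. For slow loops this displacement depends on the shape of the loop and not on its speed, so slowing down cannot remove it.

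We show that the resulting growth rate is independent of the training schedule (Section 4.1). Our main theorem characterizes the datasets on which it is positive and gives the order of growth in both cases (Section 4.2). Section 5 solves a three-task example in which large shifts keep the policy optimal and small shifts destroy it.

## 2 Related Works

**Stability Of Value Learning.** Off-policy temporal-difference (TD) learning can diverge with fixed features (Baird, 1995). Xiao et al. (2022) analyze its convergence in the over-parameterized regime, and Che et al. (2024) weaken the conditions using target networks. These are the closest results, and both fix the features. Tracking analyses (Borkar, 1997; Chung et al., 2019; Walton, 2020) allow drift but follow a unique fixed point. We allow drift together with a whole space of fixed points, and show that frozen convergence then no longer suffices. The roles of oblique projections and of reversibility in TD were identified by Scherrer (2010) and Ollivier (2018). Evron et al. (2022) study repeated refitting in regression, where the projections are orthogonal.

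**Geometric Phase.** Slowly moving projections produce parallel transport (Kato, 1950). For non-Hermitian systems this transport can amplify (Garrison & Wright, 1988), and Lane et al. (2025) obtain sustained gain by repeating loops. Our mechanism is an instance of that effect, and Lemma 8.1 is a discrete adiabatic theorem of the usual kind. Our contribution is to find the effect in value learning and to classify the datasets on which it occurs.

## 3 Preliminaries

### 3.1 Problem Statement

There are $N$ tasks, a discount $\gamma\in[0,1)$ and features $\varphi(s,a)\in\mathbb R^d$. Task $m$ has $n_m$ logged transitions. The rows of $\Phi_m\in\mathbb R^{n_m\times d}$ are the features of the logged pairs. The rows of $\Phi'_m$ are the expected successor features under the fixed policy being evaluated. Put $\Psi_m=\Phi_m-\gamma\Phi'_m$, and let $r$ stack all rewards.

An encoder is a tuple $Z=(z_1,\dots,z_N)$, where $z_m\in\mathbb R^K$ is an embedding or a distribution over $K$ codes. Following Zhang et al., the shift between two encoders is
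$$\|Z-Z'\|=\tfrac1N\textstyle\sum_m\|z_m-z'_m\|_1 .$$
Fix a reference encoder $Z^\circ$ and a subspace $\mathcal V\subseteq\mathbb R^K$ of allowed directions. For embeddings $\mathcal V=\mathbb R^K$, and for distributions $\mathcal V=\mathbf 1^\perp$. The encoder moves in the ball
$$\mathcal B_\rho=\{Z\in Z^\circ+\mathcal V^N:\|Z-Z^\circ\|\le\rho\}.$$

### 3.2 Context-Based Critics

The critic is $Q_w(s,a,z)=\langle w,\varphi(s,a)\otimes z\rangle$. Let $A(Z)$ have block columns $\Phi_m^\top\otimes z_m$, and let $B(Z)$ have block rows $\Psi_m\otimes z_m^\top$. The empirical Bellman equations are $Bw=r$, and a TD step is $w\leftarrow w+\eta A(r-Bw)$. We write $\operatorname{spr}$ for the spectral radius.

**Definition 3.1 (Training rule).** A training rule performs, in each round, the update
$$w\leftarrow w+A(Z)\Lambda(Z)\,(r-B(Z)w),$$
where $\Lambda$ is continuous and $\operatorname{spr}(I-BA\Lambda)<1$ throughout $\mathcal B_\rho$.

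The last condition says that training converges for every frozen encoder. Subject to it, the definition covers:

- $N_{\rm k}$ TD steps, with $\Lambda=\eta\sum_{j<N_{\rm k}}(I-\eta BA)^j$;
- $N_{\rm k}$ steps against a target network copied once per round, with $\Lambda=\eta\sum_{j<N_{\rm k}}(I-\eta A^\top A)^j$;
- *full refitting*, with $\Lambda=(BA)^{-1}$.

The linear part of a round is $U=I-A\Lambda B$. For full refitting it is the oblique projection $\Pi=I-A(BA)^{-1}B$ onto $\ker B$.

## 4 Methods

We begin with our over-parameterization assumption.

**Assumption 4.1.** (a) Each $\Psi_m\Phi_m^\top$ is invertible, and $BA$ is invertible on $\mathcal B_{\rho_0}$ for some $\rho_0>0$. (b) $\mathcal V$ contains a plane $\mathcal P$ orthogonal to every $z_m^\circ$.

Part (b) asks for two unused directions and is automatic if $\dim\mathcal V\ge N+2$. Except in Section 5, we assume Assumption 4.1 and $0<\rho\le\rho_0$. Proofs are in Section 8.

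### 4.1 A Growth Rate That No Schedule Can Change

**Definition 4.2 (Amplification).** For a training rule, let
$$\Gamma_\beta(L)=\sup\|U(Z_T)\cdots U(Z_0)\|,$$
where the supremum is over finite sequences in $\mathcal B_\rho$ whose shifts are each at most $\beta$ and sum to at most $L$.

This is the largest factor by which a difference between two critics can grow during a total shift of $L$.

A periodic encoder sequence is obtained from a piecewise smooth loop $c$ of length $|c|$ by cutting it into $T=\lceil|c|/\beta\rceil$ equal arcs and visiting the cut points cyclically. We call this *following $c$ at speed $\beta$*.

**Theorem 4.3 (Shift exponent).** There is a number $\lambda=\lambda(\rho)\in[0,\infty)$ such that, for every training rule,
$$\lim_{\beta\to0}\ \limsup_{L\to\infty}\ \frac{\log\Gamma_\beta(L)}{L}=\lambda .$$
If $0\le\sigma<\lambda$, there is a loop with the following property. For every rule and all sufficiently small $\beta$, following it at speed $\beta$ gives a one-period product with spectral radius above $e^{\sigma\beta T}$.

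Reining in the shift thus drives the growth rate per unit of shift to zero exactly when $\lambda=0$. We next determine when this happens.

### 4.2 A Dichotomy Determined By The Datasets

Attach to each task the idempotent matrix
$$S_m=\Phi_m^\top(\Psi_m\Phi_m^\top)^{-1}\Psi_m\in\mathbb R^{d\times d}.$$
It extracts the part of the initial weights that single-task TD overwrites. For a word $u=m_1\cdots m_j$, put $S_u=S_{m_1}\cdots S_{m_j}$, and let $\bar u$ be the reversed word. The empty word gives $I$.

**Definition 4.4 (Compatibility and depth).** The datasets are *compatible* if the kernel
$$\tau(u,v)=\operatorname{tr}(S_{\bar u}S_v)$$
on words is symmetric and positive semidefinite. Let $\mathcal A$ be the unital complex algebra generated by the $S_m$. Let $\mathcal J$ be its radical, that is, its largest nilpotent ideal. The *depth* $\ell\le d$ is the least positive integer with $\mathcal J^\ell=0$.

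Neither notion involves the encoder, the rewards or the training rule.

**Theorem 4.5 (Polynomial–exponential dichotomy).**

1. If the datasets are compatible, then $\lambda=0$. Under full refitting there are $c_1,c_2>0$ such that, for all $\beta>0$ and $L\ge0$,
$$c_1(1+L)^{\ell-1}\le\Gamma_\beta(L)\le c_2(1+L)^{\ell-1}.$$
2. If they are incompatible, there are $c_1,c_2>0$ such that
$$c_1\rho\le\lambda(\rho)\le c_2\rho\qquad(0<\rho\le\rho_0).$$
Every $\mathcal B_\rho$ then contains a loop along which the weights diverge exponentially, for every rule, every sufficiently small speed and almost every initialization.

Both alternatives occur naturally.

**Proposition 4.6 (Which datasets are compatible).**

1. If each row of $\Phi'_m$ lies in the row space of $\Phi_m$, as with in-sample bootstrapping, the datasets are compatible and $\ell=1$.
2. The same holds for tabular features if $\Phi'_m=\Phi_mP$ for one transition matrix $P$ that is reversible with respect to a positive distribution.
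3. Tasks of horizon $h$ with a separate block of features for each time step are compatible, with $\ell\le h$. Equality occurs for every $h$.
4. If $N\ge3$, $\gamma>0$ and $1\le n_m<d$ for all $m$, then Lebesgue-almost every choice of $(\Phi_m,\Phi_m')_m$ is incompatible.

### 4.3 Practical Implementation

Compatibility can be decided with polynomially many arithmetic operations. The pairs $(S_u,S_{\bar u})$ span a space of dimension at most $2d^2$, on which appending a letter acts linearly. Starting from the empty word, append letters until the span stops growing. Since $\tau$ is bilinear in these pairs, it suffices to test it on the resulting basis.

When the test fails, weight decay restores stability, and the required amount is given by $\lambda$.

**Corollary 4.7 (Sharp weight decay threshold).** Fix a rule and $\sigma\ge0$, and multiply the weights by $e^{-\sigma\beta}$ after each round. For all sufficiently small $\beta$:

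- if $\sigma>\lambda$, the weights stay bounded along every sequence in $\mathcal B_\rho$ with shifts at most $\beta$;
- if $\sigma<\lambda$, they diverge along some periodic sequence of this kind, from almost every initialization.

A decay factor $e^{-\kappa}$ per TD step gives the same linear part with $\sigma\beta=N_{\rm k}\kappa$. The threshold is then $N_{\rm k}\kappa/\beta=\lambda$. Increasing $N_{\rm k}$ or decreasing $\beta$ can cross it only when $\kappa>0$.

## 5 An Exactly Solvable Example

Let $\gamma>0$. Take states $s\in\mathbb Z/3$ and an action *go* that moves $s$ to $s+1$ with reward $r>0$. Task $m\in\mathbb Z/3$ logs only the transition out of state $m$.

Identify $\mathbb R^2$ with $\mathbb C$. In round $t$, let $z_m=e^{i(t\delta+2\pi m/3)}$, so the three representations rotate rigidly by $\delta$ per round. The critic $Q(s,z)=\langle q_s,z\rangle$ evaluates the policy that always goes. It starts at zero and takes one TD step per round, with $\eta=2/(2+\gamma)$. Put
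$$a=\frac{\sqrt3\,\gamma}{2+\gamma},\qquad b=\frac{2r}{2+\gamma}.$$
For every frozen encoder, $I-\eta BA=\frac{\gamma}{2+\gamma}(I-\Sigma)$, where $\Sigma$ is the cyclic shift. This matrix has spectral radius $a<1$, so frozen training converges.

By symmetry, $q_m=(x+iy)z_m$ at all times. The value of the logged pair is $x$, and its TD error is $r-(1+\gamma/2)x-\sqrt3\gamma y/2$. The TD step fixes $y$ and sets $x=b-ay$, so the Bellman error is zero after every round. A rotation replaces $y$ by $y\cos\delta-x\sin\delta$. Hence
$$x_t=b+ab\sin\delta\,(1+\mu+\dots+\mu^{t-1}),\qquad \mu=\cos\delta+a\sin\delta .$$

For quarter turns, $\mu=a$ and $x_t<3r$ forever. For $0<\delta<2\arctan a$, we have $\mu>1$ and $x_t\to\infty$. As $\delta\to0$, the gain per revolution tends to $e^{2\pi a}$, which is about $37$ for $\gamma=0.99$.

The divergence affects the return. Let task $m$ start in state $m$. Add an action *stop* that ends the episode, with known reward $1$ in state $m$ and $0$ elsewhere, and take $r<\min(1/3,1-\gamma)$. The greedy policy earns the optimal return $1$ while $x_t<1$, and at most $r/(1-\gamma)$ once $x_t>1$. It therefore stays optimal under quarter turns and eventually fails under every sufficiently slow positive rotation.

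## 6 Discussion

### 6.1 Can The Encoder Objective Detect The Harmful Loops?

The loops can be chosen so that standard encoder objectives stay constant.

**Corollary 6.1 (Divergence at constant objective).** The loop in Theorem 4.5(2) can be chosen to preserve:

1. all inner products $\langle z_m,z_l\rangle$, and hence any distance-based contrastive loss, if $\mathcal V=\mathbb R^K$ and the $z_m^\circ$ are linearly independent;
2. the information $I(Z;M)$ between a uniform task and its code, if $\mathcal V=\mathbf 1^\perp$, $K\ge2N+3$, and the $z^\circ_m$ are positive distributions that are not all equal.

### 6.2 Does The Divergence Need An Adversary?

Random motion is enough. Let the encoder make independent excursions $Z^\circ\to Z'\to Z''\to Z^\circ$. Here $Z'$ and $Z''$ are independent draws from any law whose support is $\mathcal B_\rho$, and each segment is traversed in $k$ equal steps.

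**Theorem 6.2 (Random shift).** Suppose that the datasets are incompatible and that each task's diagonal block of $(BA)^{-1}$ is invertible at $Z^\circ$. Under full refitting, for every sufficiently large $k$, the norm of the product of the round maps almost surely grows exponentially in the number of excursions.

The extra hypothesis holds, for example, when the $z_m^\circ$ are orthogonal.

## 7 Conclusion & Limitation

Whether a slow encoder keeps a bilinear critic from growing exponentially is decided by the task datasets. Compatible datasets give polynomial amplification under full refitting, whatever the size of the individual shifts. Incompatible datasets allow exponential amplification however small the shifts are.

We treat full-batch policy evaluation with bilinear critics, and leave deep critics and simultaneous actor updates open. The exact polynomial degree is proved only for full refitting. Our encoder paths are prescribed or random, and we do not claim that a particular encoder optimizer produces them. The results do not contradict the guarantee of Zhang et al., which assumes a sufficient policy improvement. They show that a small shift does not by itself supply that improvement.

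## 8 Appendix

### 8.1 Useful Lemmas

Besides the textbook theorems of Burnside, Wedderburn and Weyl, we use four known results.

- **F1** (Ambrose–Singer; Kobayashi & Nomizu, Ch. II). The holonomies of a connection along piecewise smooth loops at a point form a Lie group. Its Lie algebra contains every curvature operator $R(E,F)$ at that point. A suitably oriented parallelogram with sides $\epsilon E,\epsilon F$ has holonomy $I+\epsilon^2R(E,F)+O(\epsilon^3)$.
- **F2** (Berger & Wang). For a bounded set of square matrices, $\lim_j\sup\|H_j\cdots H_1\|^{1/j}$ equals the supremum of $\operatorname{spr}(H_j\cdots H_1)^{1/j}$ over all finite products.
- **F3** (Furstenberg). Suppose a compactly supported law on real matrices with $|\det|=1$ generates an unbounded group that preserves no finite union of proper nonzero subspaces. Then its top Lyapunov exponent is positive.
- **F4** (Avila et al., Theorem B). The top exponent of compactly supported laws on $GL_n(\mathbb R)$ is continuous under weak convergence combined with Hausdorff convergence of the supports.

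Along a piecewise smooth path $c$ of encoders, the equation $\dot w=\dot\Pi w$ preserves the condition $\Pi w=w$. Indeed, $v=(I-\Pi)w$ satisfies $\dot v=-\dot\Pi v$. Let $H_c$ be the resulting map between the spaces $\ker B$ at the two ends of $c$. It is parallel transport for the connection $\Pi\,d$, whose curvature is
$$R(E,F)=\Pi\,[\partial_E\Pi,\partial_F\Pi]\,\Pi .$$
Below, $C$ denotes constants independent of the path and of $\beta$.

**Lemma 8.1 (Slow limit).** For each rule there are $\beta_0>0$ and $\theta<1$ with the following property. If $Z_0,\dots,Z_T$ cut a path $c$ in $\mathcal B_\rho$ of length at most $L$ into arcs of length at most $\beta\le\beta_0$, then
$$\|U(Z_T)\cdots U(Z_0)-H_c\Pi(Z_0)\|\le C_L(\beta+\theta^T).$$

*Proof.* Put $\Theta=I-BA\Lambda$ and $|e|_Z^2=\sum_{j\ge0}|\Theta(Z)^je|^2$. By compactness these norms are continuous in $Z$ and uniformly equivalent to the Euclidean norm. Also $|\Theta(Z)e|_Z^2=|e|_Z^2-|e|^2$. So there are $\beta_0$ and $\theta<1$ with $|\Theta(Z)e|_Z\le\theta|e|_{Z'}$ whenever $\|Z-Z'\|\le\beta_0$.

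For a unit vector $w$, set
$$w_t=U(Z_t)\cdots U(Z_0)w,\qquad p_t=\Pi_tw_t,\qquad e_t=|B_tw_t|_{Z_t}.$$
Then $|w_t-p_t|\le Ce_t$. Let $\delta_t$ and $H_t$ be the length and transport of arc $t$. From $BU=\Theta B$ we get
$$e_t\le\theta e_{t-1}+C\delta_t|w_{t-1}|.\tag{1}$$
From $\Pi U=\Pi$ we get $p_t=\Pi_tp_{t-1}+(\Pi_t-\Pi_{t-1})(w_{t-1}-p_{t-1})$. Integrating the transport equation gives $|H_tp_{t-1}-\Pi_tp_{t-1}|\le C\delta_t^2|p_{t-1}|$. Thus
$$|p_t-H_tp_{t-1}|\le C\delta_t\big(\delta_t|p_{t-1}|+e_{t-1}\big).\tag{2}$$

Since $\|H_t\|\le e^{C\delta_t}$, the sum $|p_t|+e_t$ grows by a factor of at most $1+C\delta_t$ per step. It is therefore at most $C_L$. Now (1) gives $e_t\le C_L(\theta^t+\beta)$, and summing (2) gives $|p_T-H_cp_0|\le C_L\beta$. Finally, $p_0=\Pi(Z_0)w$. ∎

Call an inner product on an $\mathcal A$-module *adapted* if it makes every $S_m$ self-adjoint.

**Lemma 8.2 (Meaning of compatibility).** The datasets are compatible if and only if every composition factor of the $\mathcal A$-module $\mathbb C^d$ has an adapted inner product.

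*Proof.* Given such inner products, $\tau$ is the sum over the factors of the Hilbert–Schmidt products $\operatorname{tr}(S_u^*S_v)$. It is therefore Hermitian and positive semidefinite. It is also real, hence symmetric.

Conversely, extend $\tau$ to a semidefinite Hermitian form on complex combinations of words. Recall that
$$\mathcal J=\{Y\in\mathcal A:\operatorname{tr}(Y'Y)=0\text{ for all }Y'\in\mathcal A\}.\tag{3}$$
The null vectors of the form are thus the combinations that evaluate into $\mathcal J$, and the form descends to an inner product on $\mathcal A/\mathcal J$. Since $\tau(mu,v)=\tau(u,mv)$, it is adapted for left multiplication. Every simple module is isomorphic to a left ideal of $\mathcal A/\mathcal J$ and inherits an adapted inner product. ∎

Put $X_{ml}(Z)=\Phi_m^\top[(BA)^{-1}]_{ml}\Psi_l$, so that
$$\Pi=I-\textstyle\sum_{m,l}X_{ml}\otimes z_mz_l^\top.\tag{4}$$

**Lemma 8.3 (The encoder drops out).** For each $Z$, the $X_{ml}(Z)$ generate $\mathcal A$ as a unital algebra. An inner product on an $\mathcal A$-module is adapted if and only if $X_{ml}^*=X_{lm}$ for all $m,l$.

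*Proof.* Form the block matrices
$$\mathbf F=\operatorname{diag}(\Phi_m^\top),\qquad \mathbf P=\operatorname{diag}(\Psi_m),\qquad \mathbf G=[\langle z_m,z_l\rangle I_d].$$
Then $BA=\mathbf{PGF}$, and
$$\mathbf X:=[X_{ml}]=\mathbf F(\mathbf{PGF})^{-1}\mathbf P,\qquad \mathbf S:=\operatorname{diag}(S_m)=\mathbf F(\mathbf{PF})^{-1}\mathbf P .$$
Multiplying out gives $\mathbf{SX}=\mathbf{XS}=\mathbf X$ and $\mathbf{SGSX}=\mathbf S$.

It follows that $\mathbf X+I-\mathbf S$ is the inverse of $\mathbf{SGS}+I-\mathbf S$, and hence a real polynomial in it. Also, $\mathbf X$ vanishes on $\ker\mathbf S$ and is invertible on the range of $\mathbf S$. So $\mathbf S$ is a real polynomial in $\mathbf X$.

These two identities show that the blocks of $\mathbf X$ and $\mathbf S$ generate the same unital algebra. They remain valid on every module. There, $\mathbf S$ is therefore self-adjoint if and only if $\mathbf X$ is. ∎

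Identify $\mathcal P$ isometrically with $\mathbb C$, and $\mathbb R^d\otimes\mathcal P$ with $\mathbb C^d$. By (4),
$$\ker B(Z^\circ)=\mathbb C^d\oplus W_0,\qquad W_0\subseteq\mathbb R^d\otimes\mathcal P^\perp .$$
For $\alpha\in\mathbb C^N$, put $X(\alpha)=\sum_{m,l}\alpha_m\bar\alpha_lX_{ml}(Z^\circ)$. Let $\mathfrak g$ be the real Lie algebra generated by the $iX(\alpha)$. Let $\mathcal G$ be the group generated by the $e^{itX(\alpha)}$ for $t\in\mathbb R$.

**Lemma 8.4 (Curvature).** Each $-iX(\alpha)\oplus0$ is a curvature $R(E,F)$ at $Z^\circ$ with $E,F\in\mathcal P^N$. Every element of $\mathcal G$ or $\exp\mathfrak g$, extended by the identity on $W_0$, is the holonomy of a loop in $\mathcal B_\rho$. The complex span of $\mathcal G$ is $\mathcal A$.

*Proof.* The matrices $A$ and $B$ are linear in $Z$, and $\Pi A=0$, $B\Pi=0$. Hence
$$\Pi\,\partial_E\Pi=-\Pi A(E)(BA)^{-1}B,\qquad \partial_F\Pi\,\Pi=-A(BA)^{-1}B(F)\Pi .$$
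Their product is $\Pi\big(\sum X_{ml}\otimes E_mF_l^\top\big)\Pi$. For $E,F\in\mathcal P^N$, the outer factors can be dropped by (4). Therefore
$$R(E,F)=\textstyle\sum_{m,l}X_{ml}\otimes(E_mF_l^\top-F_mE_l^\top).$$
Take $E_m=\alpha_m$ and $F_m=i\alpha_m$. The last factor vanishes on $\mathcal P^\perp$ and sends $\xi\in\mathcal P$ to
$$\alpha_m\operatorname{Im}(\bar\alpha_l\xi)-i\alpha_m\operatorname{Re}(\bar\alpha_l\xi)=-i\alpha_m\bar\alpha_l\xi .$$
This proves the first claim. The second follows from F1, applied to the open ball.

The span of $\mathcal G$ is a unital subalgebra of $\mathcal A$. It contains each $X(\alpha)$ by differentiation, and each $X_{ml}$ by polarization. By Lemma 8.3 it equals $\mathcal A$. ∎

### 8.2 Missing Proofs

**Proof of Theorem 4.3.** Let $\Gamma_0(L)$ be the supremum of $\|H_c\Pi(c(0))\|$ over paths in $\mathcal B_\rho$ of length at most $L$. It is finite, nondecreasing, submultiplicative and at least $1$. So
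$$\lambda:=\lim_{L\to\infty}L^{-1}\log\Gamma_0(L)$$
exists, and it does not involve the rule.

Arbitrarily fine subdivisions are admissible in Definition 4.2, so Lemma 8.1 gives $\Gamma_\beta\ge\Gamma_0$. For the reverse bound, fix $L_0$ and split a sequence into consecutive blocks, each but the last having internal shift in $[L_0-\beta,L_0]$. A full block has at least $L_0/\beta-1$ steps. By Lemma 8.1, applied to its polygonal path, its product has norm at most $\Gamma_0(L_0)+o(1)$ as $\beta\to0$. The last block contributes a bounded factor. Thus
$$\limsup_{L\to\infty}\frac{\log\Gamma_\beta(L)}L\le\frac{\log(\Gamma_0(L_0)+o(1))}{L_0-\beta}.$$
Let $\beta\to0$ and then $L_0\to\infty$.

Now let $0\le\sigma<\lambda$, and choose $L_0$ with $\lambda L_0>\sigma(L_0+2\rho)$. Cut a path of length at most $jL_0$ into $j$ equal pieces, and join their endpoints to $Z^\circ$ by segments. Up to two bounded factors, its transport is a product of $j$ holonomies of loops of length at most $L_0+2\rho$. For the set of these holonomies, the limit in F2 is therefore at least $e^{\lambda L_0}$.

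By F2, some concatenation $c$ of such loops has $\operatorname{spr}H_c>e^{\sigma|c|}$. As $\beta\to0$, the one-period product tends to $H_c\Pi(Z^\circ)$ by Lemma 8.1, and $\beta T\to|c|$. Continuity of the spectral radius completes the proof. ∎

**Proof of Corollary 4.7.** Let $\lambda<\sigma'<\sigma$. For small $\beta$, Theorem 4.3 bounds the linear part of any $t$ consecutive rounds by $C_\beta e^{(\sigma'-\sigma)\beta t}$. This is summable in $t$, and the reward terms are bounded. So the weights are bounded.

If $\sigma<\lambda$, follow the loop of Theorem 4.3. One period is an affine map $w\mapsto Dw+f$, where $D$ has an eigenvalue $\mu$ with $|\mu|>1$. For a corresponding left eigenvector $\xi$, the quantity $\xi^\top w+\xi^\top f/(\mu-1)$ is multiplied by $\mu$ in each period. It is nonzero for almost every $w$. ∎

**Proof of Theorem 4.5(2).** Suppose every element of $\mathcal G$ has spectral radius at most $1$, and let $W$ be a composition factor of $\mathbb C^d$. By Lemma 8.4 and Burnside's theorem, some $g_1,\dots,g_p\in\mathcal G$ induce a basis of $\operatorname{End}W$. For all $g\in\mathcal G$ we have $|\operatorname{tr}_W(gg_j)|\le\dim W$. So $\mathcal G$ is bounded on $W$ and preserves an inner product there.

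Each $X(\alpha)$ is then self-adjoint on $W$, and polarization gives $X_{ml}^*=X_{lm}$. By Lemmas 8.3 and 8.2 the datasets are compatible, a contradiction.

Hence some product $g=e^{t_1R_1}\cdots e^{t_pR_p}$, with $R_j=R(E^j,F^j)$, has $\operatorname{spr}g>1$. Swapping $E^j$ and $F^j$ if necessary, we may take $t_j>0$. For each factor, traverse the parallelogram with sides $\epsilon E^j,\epsilon F^j$ exactly $\lfloor t_j/\epsilon^2\rfloor$ times.

By F1, the resulting loop $c$ has holonomy $g+O(\epsilon)$. It has length $O(1/\epsilon)$ and stays within $O(\epsilon)$ of $Z^\circ$. Take $\epsilon$ to be a small fixed multiple of $\rho$. Repeating $c$ gives
$$\lambda(\rho)\ge|c|^{-1}\log\operatorname{spr}H_c\ge c_1\rho .$$
Divergence follows from Corollary 4.7 with $\sigma=0$.

For the upper bound, let $w$ be transported along a path and put $y=\Pi(Z^\circ)w$. Then $|w-y|\le C\rho|w|$, so $|w|\le2|y|$ for small $\rho$. Since $\Pi(Z)\dot w=0$,
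$$|\dot y|=|(\Pi(Z^\circ)-\Pi(Z))\dot w|\le C\rho\,\|\dot Z\|\,|y|.$$
Grönwall's inequality gives $\lambda(\rho)\le C\rho$ for small $\rho$. The remaining range follows from $\lambda(\rho)\le\lambda(\rho_0)$. ∎

**Proof of Theorem 4.5(1).** Each layer $\mathcal J^j\mathbb C^d/\mathcal J^{j+1}\mathbb C^d$, for $0\le j<\ell$, is a direct sum of composition factors. By Lemma 8.2 it has an adapted inner product.

*Upper bound.* Complexify and choose vector-space complements to write $w=(w^0,\dots,w^{\ell-1})$, with $w^j$ in the $j$-th layer tensored with $\mathbb C^K$. By (4) and Lemma 8.3, every $\Pi(Z)$ is block lower triangular, and its diagonal blocks are orthogonal projections.

Let $w_0=\Pi_0w_0$ and $w_t=\Pi_tw_{t-1}$, with shifts $\delta_t$. We show by induction on $j$ that $|w_t^j|\le C(1+L)^j|w_0|$.

Put $v_t=(w_t^0,\dots,w_t^{j-1})$. Let $P_t$ and $O_t$ be the diagonal and off-diagonal parts of block row $j$ of $\Pi_t$. From $w_t=\Pi_tw_{t-1}=\Pi_tw_t$ we get
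$$w_t^j=P_tw_{t-1}^j+O_tv_{t-1}=P_tw_t^j+O_tv_t .$$
In particular $P_tO_tv_t=0$. So $p_t=w_t^j-O_tv_t$ satisfies
$$p_t=P_tp_{t-1}+(P_t-P_{t-1})O_{t-1}v_{t-1}+O_t(v_{t-1}-v_t).$$
Triangularity and the identity $w_t-w_{t-1}=(\Pi_t-\Pi_{t-1})w_{t-1}$ give $|v_t-v_{t-1}|\le C\delta_t|v_{t-1}|$. Hence
$$|p_t|\le|p_{t-1}|+C\delta_t|v_{t-1}|.$$
For $j=0$ the last term is absent. For $j>0$, summing over $t$ completes the induction. The upper bound follows, and with it $\lambda=0$.

*Lower bound.* Since $\Gamma_\beta\ge\Gamma_0\ge1$, we may assume $k:=\ell-1\ge1$. It suffices to bound $\Gamma_0(L)$ from below for large $L$.

Each $Y\in\mathfrak g$ is skew-adjoint on every layer, by Lemma 8.3. Write its Jordan decomposition in $\mathcal A$ as $Y=Y^{\rm s}+Y^{\rm n}$. The diagonalizable part $Y^{\rm s}$ has imaginary eigenvalues. The nilpotent part $Y^{\rm n}$ vanishes on every layer, so it lies in $\mathcal J$ by (3).

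We claim that the ideal $\mathcal J'$ generated by all the $Y^{\rm n}$ equals $\mathcal J$. On the module $\mathcal A/\mathcal J'$, each $Y\in\mathfrak g$ acts diagonalizably with imaginary eigenvalues. Thus $-\operatorname{Re}\operatorname{tr}(YY')$ is an invariant inner product on the image of $\mathfrak g$, and this image is the direct sum of its center and a semisimple algebra. The center acts diagonalizably, so Weyl's theorem makes the module completely reducible under $\mathfrak g$. Since $\mathfrak g$ generates $\mathcal A$, it is a semisimple $\mathcal A$-module. It is therefore annihilated by $\mathcal J$, which proves the claim.

The group $\mathcal G$ spans $\mathcal A$ and normalizes $\mathfrak g$, and $gY^{\rm n}g^{-1}=(gYg^{-1})^{\rm n}$. So $\mathcal J^k$ is spanned by products $Y_1^{\rm n}\cdots Y_k^{\rm n}g$ with $g\in\mathcal G$. As $\mathcal J^k\ne0$, we can fix $Y_1,\dots,Y_k\in\mathfrak g$ with $Y_1^{\rm n}\cdots Y_k^{\rm n}\ne0$.

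Let $D(a)$ be the degree-$k$ part of the matrix polynomial $\prod_je^{a_jY_j^{\rm n}}$. Its coefficient at $a_1\cdots a_k$ is nonzero, so $D(a)\ne0$ for some positive integers $a_j$. For integers $t\ge1$, Lemma 8.4 gives a loop of length $O(t)$ whose holonomy on $\mathbb C^d$ is
$$\prod_j(e^{Y_j})^{ta_j}=\prod_je^{ta_jY_j^{\rm s}}e^{ta_jY_j^{\rm n}}=t^kD_t+O(t^{k-1}).$$
Higher powers of $t$ vanish because $\mathcal J^{k+1}=0$.

The coefficient $D_t$ is a continuous function of the tuple $(e^{ta_jY_j^{\rm s}})_j$, and equals $D(a)$ at the identity. This tuple is the $t$-th power of an element of a compact group, so it returns to each neighborhood of the identity with bounded gaps. Hence $\|D_t\|\ge\|D(a)\|/2$ on a set of $t$ with bounded gaps. Monotonicity of $\Gamma_0$ now gives $\Gamma_0(L)\ge c_1(1+L)^k$. ∎

**Proof of Proposition 4.6.** An adapted inner product on all of $\mathbb C^d$ gives compatibility. It also makes $\mathcal A$ closed under adjoints, hence semisimple, so $\ell=1$.

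(1) Here $\Psi_m=C_m\Phi_m$ with $C_m$ invertible, so $S_m$ is an orthogonal projection.

(2) Let $\nu$ be the reversing distribution. The matrix $\Omega=\operatorname{diag}(\nu)(I-\gamma P)$ is symmetric and positive definite. We have $S_m=\Phi_m^\top(\Phi_m\Omega\Phi_m^\top)^{-1}\Phi_m\Omega$, which is self-adjoint for $\Omega$.

(3) Order rows and columns by time step. Then $\Phi_m$ is block diagonal, and $\Psi_m$ is block upper triangular with the same diagonal. So $S_m$ is block upper triangular, with orthogonal projections on its diagonal. Lemma 8.2 gives compatibility. The diagonal blocks are semisimple modules, so $\mathcal J$ is strictly block triangular and $\mathcal J^h=0$.

For equality, take $\gamma>0$ and $d=N=h$, and let task $m$ log only step $m$ of a deterministic chain. Then $S_m=e_m(e_m-\gamma e_{m+1})^\top$, with $e_{h+1}=0$. Each $S_mS_{m+1}$ is strictly triangular and lies in $\mathcal J$ by (3). The product of these $h-1$ elements is $(-\gamma)^{h-1}e_1e_h^\top\ne0$.

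(4) Compatibility forces $\operatorname{tr}(S_1S_2S_3)=\operatorname{tr}(S_3S_2S_1)$. The difference is a rational function of the data, so it suffices to make it nonzero once. Since $\gamma>0$, every idempotent of rank $n_m$ occurs as $S_m$. Take
$$\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad\begin{pmatrix}1&1\\0&0\end{pmatrix},\quad\begin{pmatrix}1&0\\1&0\end{pmatrix},$$
padded with diagonal idempotents of rank $n_m-1$. The difference is $1$. ∎

**Proof of Corollary 6.1.** Curvature restricts to submanifolds. So F1 realizes $\mathcal G$ by loops in any submanifold of the open ball whose tangent space at $Z^\circ$ contains $\mathcal P^N$. We showed that $\mathcal G$ has an element of spectral radius above $1$. Lemma 8.1 and the eigenvector argument of Corollary 4.7 then give divergence. It remains to choose the submanifold.

(1) Use the orbit of $Z^\circ$ under rotations. Let $\tilde z_m$ be the basis dual to the $z_m^\circ$ within their span. For $E\in\mathcal P^N$, the skew matrix $\sum_m(E_m\tilde z_m^\top-\tilde z_mE_m^\top)$ sends each $z^\circ_m$ to $E_m$. So $E$ is tangent to the orbit.

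(2) The function $I(Z;M)$ is convex in the encoder and smooth near $Z^\circ$, which is not a minimizer. Its level set is therefore locally a hypersurface. Choose $\mathcal P$ orthogonal to $\mathbf 1$, to the $z_m^\circ$, and to the $N$ gradients $\nabla_{z_m}I$. This is possible when $K\ge2N+3$. ∎

**Proof of Theorem 6.2.** Let $H(Z',Z'')$ be the holonomy of an excursion. It is continuous in $(Z',Z'')$, and swapping its arguments inverts it. By Lemma 8.1, the discretized excursion maps on $\ker B(Z^\circ)$ converge to $H$ uniformly as $k\to\infty$. By F4, it suffices to show that the law of $H$ has a positive top exponent. Suppose it does not.

The values of $H$ form a connected set containing $I$, so they generate a connected closed group $\mathcal H$. Products of these values give the holonomies of all polygonal loops at $Z^\circ$. By approximation and Lemma 8.4, $\mathcal H$ contains $\mathcal G$.

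Let $V$ be a real composition factor for $\mathcal H$. By connectedness, no finite union of proper nonzero subspaces of $V$ is invariant. By symmetry of the law, $\mathbb E\log|\det_VH|=0$, so normalizing the determinant does not change the exponent on $V$. By F3 the normalized group is bounded. Thus $\mathcal H$ acts on $V$ by multiples of isometries of some inner product.

Each composition factor $W$ of the $\mathcal A$-module $\mathbb C^d$ is irreducible under $\mathcal G$. By Jordan–Hölder it is a subquotient of some $V\otimes\mathbb C$. So $\mathcal G$ acts on $W$ by multiples of unitaries. In particular every $e^{itX_{mm}}$ is normal on $W$, and hence so is $X_{mm}$.

By hypothesis $[(BA)^{-1}]_{mm}$ is invertible. Therefore $X_{mm}$ vanishes on $\ker S_m$ and is invertible on the range of $S_m$, which makes $S_m$ a polynomial in $X_{mm}$. On $W$ it is then a normal idempotent, hence self-adjoint. By Lemma 8.2 the datasets are compatible, a contradiction. ∎
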